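# Minimax-Optimal Regression over Joins in Nearly Linear Time, for Additive Key Effects or a Central Relation

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how accurately a regression model can be learned from a join, and at what cost. Factorised learners minimise the unweighted loss over the join, although its tuples repeat the same entities and are therefore dependent. We fix the query and the number of features. The keys form an arbitrary fixed pattern, and the numerical values are generated from independent hidden variables attached to key values and tuples. The target is the population cofactor matrix.

If the hidden variables act additively, we determine the minimax risk up to a constant factor for every self-join-free query and every key pattern. We attain it with $O(N\log^2N)$ arithmetic operations on a database of size $N$, even for cyclic queries.

If they act arbitrarily and values are bounded, we determine the minimax risk for connected queries in which one relation contains all keys, assuming no dangling tuples. It is attained by weighting the join, with weights computed in $O(N\log N)$ operations. Negative weights are essential: with $k$ keys, the optimum can be $O(1/N)$ while every nonnegative weighting has risk $\Omega(N^{-1/k})$. Among connected acyclic queries, these are exactly the ones for which weighting is always optimal. For the remaining queries in the bounded model, we characterise when consistent estimation is possible and leave the exact rate open.

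# 1 Introduction

Predictive models in retail and recommendation are trained on joins. A table of sales or ratings is combined with tables describing stores, products and customers, and each tuple of the result becomes a training example.

Schleich [1, 2] showed that the repetition in such a dataset need not be paid for in computation. His system **F** computes the cofactor matrix of least squares regression over a factorised join in time $O(N^{\mathit{fhtw}(Q)})$, where $\mathit{fhtw}(Q)$ is the fractional hypertree width of the query $Q$. The purpose was to obtain more accurate predictions by making more data sources affordable.

## 1.1 Motivation and Challenges

Factorisation leaves the repetition in the objective function. A store that occurs in half of the join supplies half of the loss, although it is only one store. The dissertation observes that duplicates affect the learned model, and it preserves them.

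This leaves three questions. How many independent examples is a given join worth? Which estimator extracts that much information? Is its cost also governed by a width of the query?

The closest earlier answer comes from learning with networked examples [7]. It weights the examples by a fractional matching. For a fixed query, the resulting guarantee is that of $\Theta(\nu)$ independent examples, where $\nu$ is the largest number of join tuples that share no entity. We show that a join can be worth polynomially more.

## 1.2 Contributions

Throughout, the query is fixed and self-join-free, the key pattern is independent of the hidden variables, and the goal is prediction for new entities. Risk is the mean squared error of the cofactor matrix, and optimality is up to constant factors.

- **Every query, additive effects.** We give the minimax risk for each key pattern and attain it with $O(N\log^2N)$ operations. The join is never computed (Theorem 3.5).
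- **A central relation, arbitrary bounded effects.** Suppose the query is connected, one relation contains all keys, and no tuple is dangling. The minimax risk is then $\Theta(1/n)$ for an explicit effective size $n$. Signed weights attain it with $O(N\log N)$ operations. They also give the optimal excess risk $\Theta(n^{-1/2})$ for each fixed nontrivial VC class (Theorem 3.2).
- **The cost of existing objectives.** Where the optimum is $O(1/N)$, the unweighted join can have constant risk. With $k$ keys, all nonnegative weightings can have risk $\Omega(N^{-1/k})$ (Proposition 3.4).
- **Other queries, arbitrary bounded effects.** Consistent estimation is possible exactly when the joins of pairs of relations all contain growing numbers of disjoint tuples (Theorem 3.6). For a connected acyclic query without a central relation, even the best signed weighting can be suboptimal by an unbounded factor (Theorem 3.7).

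These results concern the population matrix. They do not speed up the exact computation of the empirical cofactor matrix.

## 1.3 Outline

Section 2 defines the model. Section 3 states the results, and Section 4 gives the algorithms. Section 5 discusses related work and Section 6 concludes. The Appendix contains the proofs.

# 2 Preliminaries

## 2.1 Databases with Random Values: A Primer

Let $Q$ be the natural join of distinct nonempty relations. A relation $R$ has:

- a set $K_R$ of *keys*, such as user or postcode, on which it may join;
- a private *identifier* $\mathrm{id}_R$ that distinguishes its tuples;
- a fixed number of numerical *columns*, which hold features and labels.

A key value may occur in many tuples. The *attributes* of $R$ are $\mathrm{at}(R)=K_R\cup\{\mathrm{id}_R\}$. For the lower bounds we assume at least two columns per relation.

The *skeleton* $\mathbf D$ is the database without its columns. It is arbitrary and not random. It has $N$ tuples, and its join is $J$. A tuple is *dangling* if it contributes to no tuple of $J$.

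For every nonempty set $W$ of attributes of a relation, and every value $a$ of $W$, there is an independent *latent variable* $U_{W,a}$, uniform on $[0,1]$. Relations that contain $W$ share these variables. A column $f$ of $R$ is given by an unknown measurable function:
$$f(t)=g_f\big((U_{W,t[W]})_{\emptyset\ne W\subseteq \mathrm{at}(R)}\big),\qquad t\in R.$$
A rating may thus depend on the user, the movie, the pair, and noise of its own. This is the usual representation of dissociated exchangeable arrays [12, 13], observed on an arbitrary pattern.

We consider two classes of functions.

- In the **bounded model**, $g_f$ is any function with values in $[-1,1]$.
- In the **additive model**, $f(t)=\mu_f+\sum_W\eta_{f,W}(U_{W,t[W]})$, where $|\mu_f|\le1$, $\mathbb E\,\eta_{f,W}=0$ and $\mathbb E\,\eta_{f,W}^4\le1$. This is a multivariate crossed random effects model.

Two tuples are *disjoint* if they differ on every attribute. Their columns are then independent. We write $\nu(T)$ for the largest number of pairwise disjoint tuples in a relation or join $T$.

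## 2.2 Regression and Risk: A Primer

Let $z$ consist of the constant $1$ and all columns of a join tuple. Its distribution is the same for all join tuples, including one formed from new entities. The *population cofactor matrix* is
$$C=\mathbb E[zz^T].$$
An estimator sees the database but not the latent variables. The minimax risk is
$$\mathrm{Risk}(\mathbf D)=\inf_{\hat C}\ \sup_{(g_f)}\ \mathbb E\|\hat C-C\|_F^2.$$
We write $\mathrm{Risk}_{\rm bd}$ and $\mathrm{Risk}_{\rm add}$ for the two models. Constants depend only on $Q$ and the number of columns, unless stated otherwise.

A *weighting* is an estimator $\sum_{x\in J}w_xz_xz_x^T$ whose real weights depend only on $\mathbf D$ and sum to one. Up to normalisation, **F** uses the uniform weighting.

Bounds for $C$ transfer to regression. Choose a label and features, and suppose that the feature block of $C$ has eigenvalues at least a known constant $\beta>0$. Project $\hat C$ onto the convex set of matrices with this property and the model's bounds on entries. The regression parameters are Lipschitz on that set, so the excess squared loss is $O_\beta(\|\hat C-C\|_F^2)$.

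Conversely, each of our minimax lower bounds compares two populations. They differ either in the mean of a column, or in the slope of a column on another of constant variance. The bound therefore also holds for that regression.

# 3 Optimal Regression on Joins

Two observations guide the results. First, a repeated entity can help estimation, because its effect can be cancelled by subtracting one group of tuples from another. Second, an entry of $C$ involves at most two relations, so estimating it does not require the other relations to be joined.

## 3.1 The Effective Size of a Relation

For $\emptyset\neq W\subseteq\mathrm{at}(R)$, let $M_{R,W}$ be the zero-one matrix with a row for each $t\in R$ and a column for each $W$-value $a$ in the database. Its entry is one when $t[W]=a$. Thus $M_{R,W}^Tw$ sums a weight vector $w$ grouped by $W$. Define
$$\Sigma_R=\sum_{\emptyset\ne W\subseteq\mathrm{at}(R)}M_{R,W}M_{R,W}^T,\qquad n_R=\mathbf 1^T\Sigma_R^{-1}\mathbf 1 .$$
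We call $n_R$ the *effective size* of $R$.

The identifier gives $\Sigma_R\succeq I$, and every diagonal entry equals $\kappa_R=2^{|\mathrm{at}(R)|}-1$. By Cauchy–Schwarz,
$$\frac1{n_R}=\min_{\mathbf 1^Tw=1}w^T\Sigma_Rw, \tag{1}$$
with minimiser $\Sigma_R^{-1}\mathbf 1/n_R$. In particular, $1/\kappa_R\le n_R\le|R|$.

**Lemma 3.1** *Let $\phi$ be a function of the latent variables of a tuple, with variance at most one. Let $\phi_t$ be its value at $t\in R$. For all real weights $w$,*
$$\mathrm{Var}\Big(\sum_tw_t\phi_t\Big)\le w^T\Sigma_Rw.$$

## 3.2 Queries with a Central Relation

A query is *central* if it is connected and some relation $R_0$ contains all keys. The running example of [1] and its MovieLens and Housing queries are central. A snowflake query becomes central when its fact table is extended by the keys it determines, which allows the label to depend on them.

**Theorem 3.2** *Let $Q$ be central, let $\mathbf D$ have no dangling tuples, and put $n=n_{R_0}$. In the bounded model:*

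1. *$\mathrm{Risk}_{\rm bd}(\mathbf D)=\Theta(1/n)$, and a weighting attains this rate. A randomised algorithm attains it with $O(N\log N)$ arithmetic operations.*
2. *Fix a countable class of classifiers of finite VC dimension, two of which disagree on some feature vector. For a binary label in $R_0$, the minimax expected excess classification risk is $\Theta(n^{-1/2})$, with constants depending also on the VC dimension. Minimising the error under the same weights attains it.*

The upper bound applies to any bounded function of a join tuple. It therefore covers feature interactions across relations.

**Example 3.3** A ratings table has $\tau$ frequent users, $\tau$ popular movies, and three blocks of $\tau^2$ ratings.

- In the first block, each frequent user rates $\tau$ movies that nobody else rates.
- In the second, each popular movie is rated by $\tau$ users who rate nothing else.
- In the third, every frequent user rates every popular movie.

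Every rating involves one of only $2\tau$ entities. Any average with nonnegative weights consequently has worst-case variance $\Omega(1/\tau)$.

Now add the averages of the first two blocks and subtract that of the third. Each frequent user and each popular movie receives total weight zero. Lemma 3.1 gives variance $O(1/\tau^2)$, however the bounded ratings depend on users and movies. $\square$

**Proposition 3.4**

1. *For every query with a nonempty join, every weighting with nonnegative weights has worst-case risk $\Omega(1/\nu(J))$ in both models.*
2. *A relation $R$ with $k\ge1$ keys satisfies $\nu(R)/2^{k+1}\le n_R\le(1+\nu(R))^k$.*
3. *Every central query with $k\ge1$ keys has arbitrarily large skeletons with $\mathrm{Risk}_{\rm bd}=\Theta(1/N)$ on which all nonnegative weightings have risk $\Omega(N^{-1/k})$. It has others, with the same minimax risk, on which the uniform weighting has risk $\Omega(1)$.*

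## 3.3 Arbitrary Queries with Additive Effects

Fix relations $R$ and $S$, possibly equal. Let $\mathcal W$ be the family of nonempty subsets of $\mathrm{at}(R)\cap\mathrm{at}(S)$. For columns $f$ of $R$ and $g$ of $S$, the additive model gives
$$C[f,g]=\mu_f\mu_g+\sum_{W\in\mathcal W}\gamma_W,\qquad \gamma_W=\mathbb E[\eta_{f,W}\,\eta_{g,W}]. \tag{2}$$
Define
$$V_W=M_{R,W}M_{S,W}^T,\qquad P_R=\Sigma_R^{-1}-\frac{\Sigma_R^{-1}\mathbf 1\mathbf 1^T\Sigma_R^{-1}}{n_R}.$$
Then $P_R\mathbf 1=0$ and $P_R\Sigma_RP_R=P_R$. Finally, put
$$G[W,W']=\mathrm{tr}(P_RV_WP_SV_{W'}^T),\qquad r_{RS}=\mathbf 1^T(G+I)^{-1}\mathbf 1,$$
with $r_{RS}=0$ if $\mathcal W$ is empty. The matrix $G$ is positive semidefinite and of constant size.

**Theorem 3.5** *For every fixed self-join-free query and every skeleton, the additive model has minimax risk*
$$\mathrm{Risk}_{\rm add}(\mathbf D)=\Theta\Big(\sum_R\frac1{n_R}+\sum_{R,S}r_{RS}\Big).$$
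*A randomised estimator attains this rate with $O(N\log^2N)$ arithmetic operations.*

The theorem needs no assumption on acyclicity, degrees or dangling tuples. In this model, statistically optimal learning has no dependence on the width of the query in its running-time exponent.

## 3.4 Arbitrary Queries with Arbitrary Effects

Put $\nu_2(\mathbf D)=\min_{R,S}\nu(R\bowtie S)$, where $R\bowtie R=R$. Projection preserves disjointness, so $\nu_2(\mathbf D)\ge\nu(J)$.

**Theorem 3.6** *Let $k$ be the largest number of attributes in a union of two relations of $Q$. In the bounded model, every skeleton satisfies*
$$\Omega\big((1+\nu_2)^{-2k}\big)\le\mathrm{Risk}_{\rm bd}(\mathbf D)\le O\big((1+\nu_2)^{-1}\big).$$
*The upper bound is attained with $O(N\log N)$ operations. Along a sequence of skeletons, the minimax risk thus tends to zero if and only if $\nu_2\to\infty$.*

By Proposition 3.4(1), this estimator is within a constant factor of every nonnegative weighting, or better, on every skeleton.

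It is natural to expect signed weights to close the gap in Theorem 3.6. They do not.

**Theorem 3.7** *Let $Q$ be connected and $\alpha$-acyclic. In the bounded model, the following are equivalent.*

1. *On every skeleton without dangling tuples, some weighting has worst-case risk $O(\mathrm{Risk}_{\rm bd}(\mathbf D))$.*
2. *$Q$ is central.*

If two keys never occur in the same relation, their joint effect on a cofactor is an inner product of bounded vectors. Such an effect is approximately of low rank. An estimator that inspects the values can learn part of it and remove it, whereas fixed weights cannot.

# 4 Implementation

This section specifies the estimators. We count exact arithmetic operations and report no experiments. Tuples are first grouped by each subset of their attributes, in time $O(N\log N)$.

## 4.1 Computing the Weights

To solve $\Sigma_Rv=b$, we use randomised coordinate descent [19]. Start from $v=0$. Repeatedly choose a uniform tuple $t$ and set
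$$v_t\leftarrow v_t+\big(b_t-(\Sigma_Rv)_t\big)/\kappa_R.$$
If the group sums $M_{R,W}^Tv$ are maintained, a step takes constant time. Write $\|v\|_\Sigma^2=v^T\Sigma_Rv$.

**Lemma 4.1** *Let $v^*=\Sigma_R^{-1}b$. After $m$ steps,*
$$\mathbb E\|v-v^*\|_\Sigma^2\le\Big(1-\frac1{\kappa_R|R|}\Big)^m\|v^*\|_\Sigma^2.$$
*If $b=\mathbf 1$ and $\|v-v^*\|_\Sigma\le\|v^*\|_\Sigma/2$, then $w=v/\mathbf 1^Tv$ satisfies $w^T\Sigma_Rw\le9/n_R$.*

For any constant $c$, therefore, $O(N\log N)$ steps give relative error $N^{-c}$ with probability $1-N^{-c}$.

All estimates are clipped to the constant range allowed by the model. Since all our upper bounds are $\Omega(1/N)$, failure events of probability $O(N^{-2})$ do not affect them.

## 4.2 The Estimator for Central Queries

In each relation $R\neq R_0$, fix one representative tuple for each value of $K_R$. This extends each $t\in R_0$ to one join tuple $x(t)$. Compute the weights $w$ for $R_0$ and return
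$$\sum_t w_t\,z_{x(t)}z_{x(t)}^T.$$
The weights do not depend on the columns. As in **F**, the label and features can be chosen afterwards.

## 4.3 The Estimator for Additive Effects

Estimate each mean by $\hat\mu_f=w^Tf$, using the weights of its relation, and clip it to $[-1,1]$. For a pair $f,g$ with $p=|\mathcal W|>0$, estimate the sum in (2) as follows.

1. Compute the vector $s(f,g)$ with entries $s_W=f^TP_RV_WP_Sg$. This takes a constant number of linear solves and group sums.
2. For each $W'\in\mathcal W$, draw a vector $\xi$ of independent random signs and compute $s(M_{R,W'}\xi,\ M_{S,W'}\xi)$. Average $320p^2$ independent copies to obtain column $W'$ of a matrix $\hat G$.
3. Compute $\mathbf 1^T(\hat G+I)^{-1}s(f,g)$, or zero if the matrix is singular.
4. Repeat steps 2 and 3 independently $O(\log N)$ times and take the median.

The traces that define $G$ are never computed exactly. The error from simulating them is of the same order as the statistical error.

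## 4.4 The Estimator from Disjoint Tuples

For each pair $R\neq S$, process the groups of tuples that agree on the shared attributes. In each group, advance one pointer through $R$ and one through $S$, skipping tuples that contain a used value. Select the resulting pair and mark its attribute values as used. Leave the group when either side is exhausted. For $R=S$, use a single pointer.

This produces a maximal disjoint subset of $R\bowtie S$ in linear time. Estimate the corresponding cofactors by averages over that subset, or by zero if it is empty.

# 5 Related Work

## 5.1 Machine learning in databases

Successors of **F** handle categorical features and functional dependencies [3], non-polynomial losses [4], and sketching [5]. Recent work studies numerical stability [6]. In these papers the target is defined by the observed join, whereas ours is the population behind it. Jensen and Neville [11] pointed out that linkage in relational data reduces the effective sample size.

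## 5.2 Learning from dependent examples

Janson's inequalities [9] give learning bounds in terms of fractional colourings of a dependency graph [10]. Wang, Guo and Ramon [7] improve them through fractional matchings. The partite form of their model is contained in our central setting. Example 3.3 and the proof of Proposition 3.4(1) apply to it, so matching weights are not minimax optimal there.

Hoeffding's decomposition has been used to study and minimise the variance of weighted networked averages [8]. Related variance formulas appear in [14], and Lemma 3.1 is of this known kind. Empirical processes on exchangeable arrays are studied in [22]. What we add here is the comparison with all estimators on each skeleton, the polynomial advantage of signed weights, and the classification in Theorem 3.7.

## 5.3 Crossed random effects

The weights in (1) are generalised least squares weights. The quadratic statistics of Section 4.3 follow Rao [17], and calibrating them by simulation follows McFadden [18]. For one table with two crossed factors, Gao and Owen [15] give linear-time moment estimators. Ghosh, Hastie and Owen [16] obtain scalable generalised least squares under assumptions on the observation pattern. Theorem 3.5 covers several relations, any fixed number of keys and every pattern, with a matching lower bound.

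Lemma 4.1 specialises the analysis of Leventhal and Lewis [19]. The correction used for Theorem 3.7 draws on the idea behind kernel quadrature [23].

# 6 Conclusions and Future Work

## 6.1 Conclusions

For a key pattern independent of the latent variables, we determined the optimal accuracy of regression over a join in two settings. One allows every self-join-free query and assumes additive effects. The other allows arbitrary bounded effects and assumes a central query without dangling tuples. In both, the optimum costs nearly linear time in the database.

## 6.2 Future Work

The exact rate in the bounded model remains open for queries that are not central. Theorem 3.7 shows that it will in general require estimators other than weightings.

Our constants are exponential in the number of keys per relation, and we have not optimised the dependence on the number of features. It also remains to treat self-joins, and key patterns that depend on the latent variables.

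# Appendix: Proofs

We use three standard facts.

**Two-point bound** [21, Chapter 2]. Suppose two data distributions have total variation distance at most $1/2$, and their target values differ by $\Delta$. Every estimator then has mean squared error at least $\Delta^2/16$ under one of them. Kullback–Leibler divergence at most $1/2$ suffices.

**Hoeffding's decomposition** [20, Chapter 3]. A square-integrable function of independent variables is the sum of its mean and orthogonal components $\phi_{\mathcal S}$, indexed by the nonempty sets $\mathcal S$ of variables. Each component depends only on $\mathcal S$ and has mean zero in each of its variables.

**Chaining** [20, Chapter 5]. Let $(X_\phi)$ be a homogeneous Rademacher chaos of order $m$, with $L^2$ covering numbers $\mathcal N(\epsilon)$. Then
$$\mathbb E\sup_\phi|X_\phi-X_{\phi_0}|\le O_m(1)\int_0^\infty(\log\mathcal N(\epsilon))^{m/2}\,d\epsilon.$$
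A zero-one class of VC dimension $d$ has covering numbers $(2/\epsilon)^{O(d)}$, for $\epsilon\le1$, in $L^2$ of every probability measure.

## Proof of Lemma 3.1

The latent variables of a tuple are indexed by attribute sets. A Hoeffding component $\phi_{\mathcal S}$ is therefore indexed by a family $\mathcal S$ of such sets. Its value at $t$ depends only on $t[W]$, where $W=\bigcup\mathcal S$.

Consider two component values with different families, or with the same family and different $W$-values. Some latent variable occurs in exactly one of them, so they are uncorrelated. Hence
$$\mathrm{Var}\Big(\sum_tw_t\phi_t\Big)=\sum_{\mathcal S}\mathbb E[\phi_{\mathcal S}^2]\ \|M_{R,\bigcup\mathcal S}^Tw\|^2 .$$
Each squared norm is at most $w^T\Sigma_Rw$, and the coefficients sum to $\mathrm{Var}\,\phi\le1$. $\square$

## Proof of Theorem 3.2

*1. Upper bound.* Use the extensions $x(t)$ of Section 4.2. By connectivity, $K_R\neq\emptyset$ for each $R\ne R_0$. The latent variables involving the identifier of a representative in $R$ are independent across values of $K_R$. We may therefore merge them into $U_{K_R,t[K_R]}$.

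After this, $z_{x(t)}$ is one fixed function of the latent variables of $t$. Every weighting is unbiased. Lemma 3.1 and (1) bound the variance of each entry by $1/n$ for the exact weights. Lemma 4.1 gives $9/n$ for the computed weights.

*Lower bound.* We prove, for later use, that every relation $R$ of every query satisfies
$$\mathrm{Risk}_{\rm bd}(\mathbf D)=\Omega(1/n_R). \tag{3}$$
Let the latent variables generate independent standard normal variables $\xi_{W,a}$. Give one column of $R$ the values
$$y(t)=\mathrm{sign}\Big(\mu+\sum_W\xi_{W,t[W]}\Big),\qquad \mu=\pm\frac1{2\sqrt{n_R}},$$
and keep all other columns constant.

Before signs are taken, the column has distribution $\mathcal N(\mu\mathbf 1,\Sigma_R)$. The divergence between the two choices is $2\mu^2n_R=1/2$, and taking signs cannot increase it.

The population mean is $2\Phi(\mu/\sqrt{\kappa_R})-1$, where $\Phi$ is the normal distribution function. Since $|\mu|/\sqrt{\kappa_R}\le1/2$, the two means differ by $\Theta(n_R^{-1/2})$. The two-point bound gives (3).

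*2. Lower bound.* Use the same label, and fix the features at a point where two classifiers disagree. The correct prediction is the sign of $\mu$. Under one of the two distributions it is missed with probability at least $1/4$, at excess risk $\Omega(n^{-1/2})$.

*Upper bound.* Let $\phi$ range over the zero-one losses of the classifiers. This class has finite VC dimension. The excess risk of a weighted empirical minimiser is at most
$$2\sup_\phi\Big|\sum_tw_t\phi_t-\mathbb E\phi\Big|,$$
whatever the signs of the weights.

Expand this difference into Hoeffding components. Fix a family $\mathcal S$, and put $W=\bigcup\mathcal S$ and $v=M_{R_0,W}^Tw$. For each $X\in\mathcal S$, conditionally on the other arrays of latent variables, the component is a sum of independent centred terms indexed by the $X$-values.

Symmetrise these arrays one at a time. Then use Jensen's inequality to replace the expectations over coordinates outside $\mathcal S$ by one shared independent draw. The expected supremum of the component is at most
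$$2^{|\mathcal S|}\ \mathbb E\sup_\phi\Big|\sum_av_a\,\phi(Z_a)\prod_{X\in\mathcal S}\varepsilon_{X,a[X]}\Big|,$$
where the $Z_a$ are examples independent of the random signs $\varepsilon$.

Different values $a$ give different monomials in the signs. Conditionally on the $Z_a$, the $L^2$ metric of this chaos is thus $\|v\|$ times that of the probability measure with masses $v_a^2/\|v\|^2$. Chaining bounds the expected supremum by $O(\|v\|)=O(n^{-1/2})$. There are constantly many families $\mathcal S$. $\square$

## Proof of Proposition 3.4

*1.* Take a maximum disjoint subset of $J$. Every join tuple agrees with one of its members on some attribute. If there are $m$ attributes, some attribute $A$ therefore places weight at least $1/m$ on $\nu(J)$ of its values.

Let a column be a random sign determined by the value of $A$. This is allowed in both models. Its weighted mean has variance at least $1/(m^2\nu(J))$ by Cauchy–Schwarz.

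*2.* Uniform weights on a maximum disjoint subset give $w^T\Sigma_Rw=\kappa_R/\nu(R)$. This proves the lower bound.

Let $C_A$ be the set of values of key $A$ in that subset. Every tuple has $t[A]\in C_A$ for some key $A$. Inclusion–exclusion gives
$$\mathbf 1=\sum_{\emptyset\ne W\subseteq K_R}M_{R,W}\,\xi_W,\qquad \xi_W(a)=(-1)^{|W|+1}\,\mathbb 1\big[a[A]\in C_A\text{ for all }A\in W\big].$$
Here $\sum_W\|\xi_W\|^2\le(1+\nu(R))^k$. If $\mathbf 1^Tw=1$, Cauchy–Schwarz yields $1\le(1+\nu(R))^k\,w^T\Sigma_Rw$. Now apply (1).

*3.* Let $K$ be the set of keys, and give each key $\tau$ *hub* values. For every nonempty $X\subseteq K$ and every $a\in[\tau]^K$, create a tuple of $R_0$. On $A\in X$ it has hub value $a[A]$, and on other keys it has fresh values. Give it weight $(-1)^{|X|+1}\tau^{-k}$. These weights sum to one.

For $W\subseteq K$, a $W$-value consisting only of hubs receives total weight
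$$\tau^{-|W|}\sum_{X\supseteq W}(-1)^{|X|+1}.$$
This is zero unless $W=K$, in which case it is $\pm\tau^{-k}$. Every other group contains a single tuple. Hence $w^T\Sigma_{R_0}w=O(\tau^{-k})$.

Give each other relation one tuple per occurring value of its keys. Then $N=\Theta(\tau^k)$ and $\nu(J)\le k\tau$. Theorem 3.2 and part 1 prove the first claim.

For the second claim, let half of $R_0$ be pairwise disjoint and let the other half share one key value. Complete the skeleton in the same way. Then $n_{R_0}=\Theta(N)$, while the uniform weighting gives weight $1/2$ to a single value. $\square$

## Proof of Theorem 3.5

*Means.* Lemma 4.1 gives $\mathbb E(\hat\mu_f-\mu_f)^2=O(1/n_R)$, because each effect has variance at most one. After clipping, the product $\hat\mu_f\hat\mu_g$ has squared error $O(1/n_R+1/n_S)$. It remains to estimate $\mathbf 1^T\gamma$.

*Moments of $s$.* We claim that
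$$\mathbb E s=G\gamma,\qquad \mathrm{Cov}(s)\preceq2G. \tag{4}$$
The matrices $P_R$ and $P_S$ remove the means. The cross-covariance of the two columns is $\sum_W\gamma_WV_W$. This gives the first identity.

For $c\in\mathbb R^{\mathcal W}$, put $V_c=\sum_Wc_WV_W$. Let $M_R$ be the horizontal concatenation of the matrices $M_{R,W}$, so that $M_RM_R^T=\Sigma_R$. Then
$$c^Ts=\sum_{\ell,\ell'}B_{\ell\ell'}\,\eta_\ell\,\zeta_{\ell'},\qquad B=M_R^TP_RV_cP_SM_S.$$
Here $\eta_\ell$ and $\zeta_\ell$ are the effects of latent variable $\ell$ on $f$ and $g$.

Terms with different unordered pairs $\{\ell,\ell'\}$ are uncorrelated. Each product $\eta_\ell\zeta_{\ell'}$ has second moment at most one. Therefore
$$\mathrm{Var}(c^Ts)\le2\|B\|_F^2=2\,\mathrm{tr}(P_RV_cP_SV_c^T)=2c^TGc.$$
This argument also covers $R=S$ and $f=g$.

*Upper bound.* Put $H=G+I$ and $\Delta=\hat G-G$, and first suppose that the solves are exact. The simulated columns for $W'$ belong to the additive model, with $\gamma$ the unit vector at $W'$. By (4),
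$$\mathbb E\|H^{-1/2}\Delta\|_F^2\le\frac{2p^2}{320p^2}=\frac1{160}.$$
With probability at least $0.9$, we thus have $\|H^{-1/2}\Delta\|_F\le1/4$. Also, $X=\|H^{-1/2}(s-G\gamma)\|$ satisfies $\mathbb EX^2\le2p$.

All matrices involved have norm $N^{O(1)}$, and $n_R=\Omega(1)$. Solves of relative error $N^{-c}$ therefore change $s$ by at most $N^{-c+O(1)}\|f\|\|g\|$, and $\hat G$ by at most $N^{-c+O(1)}$. For a large constant $c$, the computed quantities still satisfy $\|H^{-1/2}\Delta\|_F\le1/2$ on the event above, and $\mathbb EX^2=O(1)$.

On that event, $H+\Delta$ is invertible because $H\succeq I$. Put $\hat\gamma=(H+\Delta)^{-1}s$ and $x=H^{1/2}(\hat\gamma-\gamma)$. Then
$$(I+H^{-1/2}\Delta H^{-1/2})\,x=H^{-1/2}(s-G\gamma-\Delta\gamma-\gamma).$$
Since $\|\gamma\|\le\sqrt p$, it follows that $\|x\|\le2X+3\sqrt p$. Hence
$$|\mathbf 1^T(\hat\gamma-\gamma)|\le\sqrt{r_{RS}}\,(2X+3\sqrt p).$$
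The repetitions use independent simulations, so their median obeys this bound except with probability $O(N^{-2})$. Squaring and taking expectations proves the upper bound. The algorithm makes $O(\log N)$ solves, each of cost $O(N\log N)$.

*Lower bound.* There are constantly many summands in the rate, so it suffices to treat each separately. We use Gaussian effects of variance $1/2$, whose fourth moment is $3/4$. Columns not mentioned are zero. Let $\epsilon>0$ be a sufficiently small constant.

For $1/n_R$, compare the means $\pm\epsilon/\sqrt{n_R}$ for one column of $R$. The divergence is $4\epsilon^2$, and the two-point bound applies.

For $r_{RS}>0$, take distinct columns $f$ of $R$ and $g$ of $S$, both with mean zero. In the first distribution, all their effects are independent. In the second, the two effects of a latent variable with $W\in\mathcal W$ have correlation $c_W$, where
$$c=\epsilon H^{-1}\mathbf 1/\sqrt{r_{RS}}.$$
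We have $c^THc=\epsilon^2$, so $\|c\|\le\epsilon$ and the correlations are valid. The two values of $C[f,g]$ differ by $\mathbf 1^Tc/2=\epsilon\sqrt{r_{RS}}/2$.

Put $L=\Sigma_R^{-1/2}V_c\Sigma_S^{-1/2}$. The divergence of the second distribution from the first is $-\frac12\log\det(I-LL^T)$. Since $\|\Sigma_R^{-1/2}M_{R,W}\|\le1$, and likewise for $S$, we have $\|L\|\le\epsilon\sqrt p$.

The matrix $\Pi_R=\Sigma_R^{1/2}P_R\Sigma_R^{1/2}$ is an orthogonal projection of corank one. Consequently,
$$\|L\|_F^2\le\|\Pi_RL\Pi_S\|_F^2+2\|L\|^2=c^TGc+2\|L\|^2\le(1+2p)\epsilon^2.$$
For small $\epsilon$, the divergence is at most $\|L\|_F^2\le1/2$. The two-point bound gives risk $\Omega(r_{RS})$. $\square$

## Proof of Theorem 3.6

*Upper bound.* Suppose Section 4.4 selects $m$ tuples from $R\bowtie S$. By maximality, every tuple of this join contains one of their at most $km$ attribute values. Disjoint tuples cannot contain the same one, so $\nu(R\bowtie S)\le km$. The selected examples are independent and identically distributed. Each estimated entry therefore has squared error $O(1/(1+\nu_2))$.

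*Lower bound.* Let $R,S$ attain $\nu_2$. If they share no attribute, then $\nu(R\bowtie S)=\min\{\nu(R),\nu(S)\}$, so we may take $R=S$. In that case use (3) and Proposition 3.4(2). A relation without keys simply has $n_R=\nu(R)$.

Now suppose $R\ne S$ share the nonempty attribute set $W$. Use the latent variables to generate the following independent quantities:

- a *mark* on each attribute value, present with probability $q=1/(4k(1+\nu_2))$;
- a random sign $h(a)$ for each $W$-value $a$;
- a private random sign for each tuple.

Call a tuple marked if all its attribute values are marked. On marked tuples, set $f(t)=h(t[W])$ in $R$ and $g(t)=\sigma h(t[W])$ in $S$, where $\sigma=\pm1$ is unknown. On other tuples use the private sign. Then $C[f,g]=\sigma q^{|\mathrm{at}(R)\cup\mathrm{at}(S)|}$.

Fix a maximum disjoint subset of $R\bowtie S$. With probability at least $3/4$, none of its values is marked. On this event, no marked tuple of $R$ joins with a marked tuple of $S$, since their join would enlarge the subset.

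Conditionally on such marks, the data distribution does not depend on $\sigma$. Indeed, one can reverse $h$ at all $W$-values of marked tuples of $S$. The total variation distance is therefore at most $1/4$, and the risk is $\Omega(q^{2k})$. $\square$

## Proof of Theorem 3.7

Theorem 3.2 proves that (2) implies (1). Suppose that $Q$ is not central. For each large $\tau$, we construct a skeleton with minimax risk $O(\tau^{-9/4})$ on which every weighting has risk $\Omega(\tau^{-2})$.

*The skeleton.* The distinct maximal key sets have a join tree with at least two nodes. Choose adjacent nodes $K_R$ and $K_S$. They intersect because $Q$ is connected. Choose $A\in K_R\setminus K_S$ and $B\in K_S\setminus K_R$. By the running intersection property, no relation contains both $A$ and $B$.

Give each of $A$ and $B$ a set of $3\tau$ hub values. Let $m$ be a sufficiently large constant power of $\tau$. Create:

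- $m$ records for each pair of an $A$-hub and a $B$-hub;
- $m$ records for each $A$-hub, each with a fresh $B$-value;
- $m$ records for each $B$-hub, each with a fresh $A$-value.

All other attributes, including identifiers, are fresh in each record. Each relation is the projection of the records, so no tuple is dangling. Since $R$ and $S$ share a key other than $A$ and $B$, their tuples join only within a record.

*Weightings.* Every join tuple has a hub in $A$ or in $B$. Let $w_A$, $w_B$ and $w_{AB}$ be the total weights of tuples with a hub in $A$, in $B$, and in both. Then $w_A+w_B-w_{AB}=1$, so one of the three has absolute value at least $1/3$.

Let a column $f$ of $R$ be either $1$ or a random sign determined by $A$. Let a column $g$ of $S$ be either $1$ or a random sign determined by $B$. For the appropriate choice, the variance of the weighted cofactor is the sum of squared weights grouped by $A$, by $B$, or by both. Cauchy–Schwarz bounds it below by $1/(81\tau^2)$.

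*Reduction to a matrix problem.* Consider any cofactor. If its relations together omit $A$ or omit $B$, they have at least $m$ disjoint joined tuples. Averaging gives squared error $O(1/m)$.

Otherwise it is $\theta=\mathbb E[fg]$, where the relation of $f$ contains $A$ and that of $g$ contains $B$. Let $\mathcal H$ be the $L^2$ space of the latent variables shared by these two relations. Define elements of $\mathcal H$ by
$$\alpha(U_A)=\mathbb E[f\mid U_A,\text{ shared variables}],\qquad \beta(U_B)=\mathbb E[g\mid U_B,\text{ shared variables}].$$
Both have norm at most one. Conditional independence gives $\mathbb E[fg\mid U_A,U_B]=\langle\alpha,\beta\rangle$, and so $\theta=\langle\mathbb E\alpha,\mathbb E\beta\rangle$.

Let $\alpha_i$ and $\beta_j$ be the vectors of the hubs, and put $a_i=\alpha_i-\mathbb E\alpha$ and $b_j=\beta_j-\mathbb E\beta$. Averages of $fg$ over the three kinds of records estimate $\langle\alpha_i,\beta_j\rangle$, $\langle\alpha_i,\mathbb E\beta\rangle$ and $\langle\mathbb E\alpha,\beta_j\rangle$. Subtracting the last two from the first estimates
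$$Y_{ij}=\langle a_i,b_j\rangle-\theta$$
with squared error $O(1/m)$. We first assume that $Y$ is known exactly.

*The estimator.* Let $\bar a$ and $\bar b$ be the averages over the first $\tau$ hubs. Put $r=\lceil\sqrt\tau\rceil$. From disjoint pairs of the remaining hubs, form
$$d_l=\frac{a_{\tau+2l-1}-a_{\tau+2l}}{\sqrt2}\quad(l\le r),\qquad e_j=\frac{b_{\tau+2j-1}-b_{\tau+2j}}{\sqrt2}\quad(j\le\tau).$$
These vectors have squared norm at most two. They have the same covariance operators as $a_i$ and $b_j$, respectively.

Define $T:\mathcal H\to\mathbb R^\tau$ by $(Tu)_j=\langle u,e_j\rangle/\sqrt\tau$, so that $\|T\|_F^2\le2$. Choose $c\in\mathbb R^r$ to minimise
$$\Psi=\|Tu\|^2+4\|c\|^2,\qquad u=\bar a+\sum_lc_ld_l.$$
The vectors $T\bar a$ and $Td_l$ are linear combinations of entries of $Y$ in which $\theta$ cancels. So $c$ can be computed from $Y$. So can
$$\hat\theta=\theta-\langle u,\bar b\rangle,$$
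because the coefficients of the $a_i$ in $u$ sum to one.

Let $\Gamma$ be the covariance operator of $b_j$. Since $\bar b$ is independent of $u$,
$$\mathbb E(\hat\theta-\theta)^2=\tau^{-1}\,\mathbb E\langle u,\Gamma u\rangle. \tag{5}$$

*Bounding $\Psi$.* Condition on $T$, and let $X$ have columns $Td_1,\dots,Td_r$. The minimum is
$$\Psi=4\,(T\bar a)^T(XX^T+4I)^{-1}T\bar a.$$
Let $y=Td_0$ for an independent copy $d_0$ of $d_1$, and put $q=y^T(XX^T+4I)^{-1}y$. Comparing covariances gives $\mathbb E[\Psi\mid T]=(4/\tau)\,\mathbb E[q\mid T]$.

Since $\|y\|^2\le4$, we have $q\le1$. For $X'=[X,y]$, the Sherman–Morrison formula gives
$$y^T(X'X'^T+4I)^{-1}y=\frac q{1+q}\ge \frac q2.$$
The columns of $X'$ are exchangeable. Writing $s_i$ for its singular values, we obtain
$$\mathbb E[q\mid T]\le\frac2{r+1}\,\mathbb E\Big[\sum_i\frac{s_i^2}{s_i^2+4}\,\Big|\,T\Big]\le\frac{\mathbb E[\sum_is_i\mid T]}{2(r+1)}\le\frac1{\sqrt{r+1}}.$$
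The last step uses $\sum_is_i\le\|T\|_F\big(\sum_{l=0}^r\|d_l\|^2\big)^{1/2}\le2\sqrt{r+1}$. It follows that
$$\mathbb E[\Psi\mid T]\le\frac4{\tau\sqrt r},\qquad \mathbb E[\|u\|^2\mid T]\le\frac2\tau+4r\,\mathbb E[\|c\|^2\mid T]\le\frac{6\sqrt r}\tau.$$

*Conclusion.* The operator $T^*T$ is an average of $\tau$ independent operators with mean $\Gamma$ and Hilbert–Schmidt norm at most two. Hence $\mathbb E\|\Gamma-T^*T\|\le2/\sqrt\tau$. Moreover,
$$\langle u,\Gamma u\rangle\le\Psi+\|\Gamma-T^*T\|\,\|u\|^2.$$
Substituting in (5),
$$\mathbb E(\hat\theta-\theta)^2\le\frac4{\tau^2\sqrt r}+\frac{12\sqrt r}{\tau^{5/2}}=O(\tau^{-9/4}).$$

Finally, both $Y$ and its estimate have entries in $[-3,3]$. The only matrix inverted in computing $c$ is $X^TX+4I\succeq4I$. On this cube, $\hat\theta$ is therefore a function of $Y$ with Lipschitz constant $\tau^{O(1)}$. Using the estimated entries adds squared error $\tau^{O(1)}/m$, which is $O(\tau^{-9/4})$ by the choice of $m$. $\square$

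## Proof of Lemma 4.1

Let $e=v-v^*$. Updating coordinate $t$ decreases $\|e\|_\Sigma^2$ by $(\Sigma_Re)_t^2/\kappa_R$. Since $\Sigma_R\succeq I$, the expected decrease is
$$\frac{\|\Sigma_Re\|^2}{\kappa_R|R|}\ge\frac{\|e\|_\Sigma^2}{\kappa_R|R|}.$$
This proves the first claim.

For $b=\mathbf 1$, we have $\|v^*\|_\Sigma^2=n_R$. The assumed error bound gives $\mathbf 1^Tv=(v^*)^T\Sigma_Rv\ge n_R/2$ and $\|v\|_\Sigma^2\le9n_R/4$. Therefore $w^T\Sigma_Rw\le9/n_R$. $\square$
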